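\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\Q{\mathcal{Q}}
\def\L{\mathscr{L}}
\def\d{\mathrm{d}}
\def\dist{\mathrm{dist}}
\def\lm{\lambda}
\def\ve{\varepsilon}
\def\ox{\bar x}
\def\oy{\bar y}
\def\olm{\bar\lambda}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\begin{center}
{\large\bf A SHORT CONVERGENCE PROOF FOR THE AUGMENTED LAGRANGIAN METHOD IN SECOND-ORDER CONE PROGRAMMING}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} Hang, Mordukhovich, and Sarabi proved that the exact and inexact augmented Lagrangian methods for second-order cone programs are locally well defined and converge linearly if the second-order sufficient condition holds, the Lagrange multiplier is unique, and the multiplier mapping is calm. We give a short self-contained proof of this theorem. It rests on a single error bound for one step of the method, which remains valid when an outward radial term is added to the gradient of the augmented Lagrangian. With this term the bound shows that the subproblems are solvable, and without it the bound gives the linear rate. No growth condition and no second-order calculus are needed.

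\section{Introduction}

The subject of this paper is the {\em second-order cone program} (SOCP)
\begin{equation}\label{CP}
\mbox{minimize }\;f(x)\;\mbox{ subject to }\;\Phi(x)\in\Q:=\big\{(y_0,y_r)\in\R\times\R^m\;\big|\;\|y_r\|\le y_0\big\},
\end{equation}
with $f\colon\R^n\to\R$ and $\Phi\colon\R^n\to\R^{m+1}$ of class $\mathcal C^2$ near the point of interest. Its {\em augmented Lagrangian} is
\begin{equation}\label{aL}
\L(x,\lm,\rho):=f(x)+\frac\rho2\,\dist^2\big(\Phi(x)+\rho^{-1}\lm;\Q\big)-\frac1{2\rho}\|\lm\|^2,\qquad\rho>0.
\end{equation}
The {\em augmented Lagrangian method} (ALM) alternates between an approximate minimization of \eqref{aL} in $x$ and an explicit update of the multiplier $\lm$.

The method is due to Hestenes \cite{Hes} and Powell \cite{Pow}, and its classical local theory is presented by Bertsekas \cite{Ber}. For nonlinear programs, Fern\'andez and Solodov \cite{FS} showed that the second-order sufficient condition (SOSC) alone gives linear convergence. For $\mathcal C^2$-cone reducible constraints, Kanzow and Steck \cite{KS18,KS19} obtained a rate proportional to $1/\rho$ for a safeguarded ALM under the SOSC and the strict Robinson constraint qualification. Hang, Mordukhovich, and Sarabi \cite[Theorem~5.3]{HMS} treated the standard ALM for \eqref{CP}. They proved both the {\em existence} of the iterates and their {\em linear primal-dual convergence}, assuming the SOSC, uniqueness of the multiplier, and calmness of the multiplier mapping. Later work covers nonunique multipliers \cite{HS,WD} and nonconvex composite models \cite{DM}.

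The proofs of this theorem and of its extensions that we know have two separate parts. The rate comes from an error bound for the Karush--Kuhn--Tucker (KKT) system. The existence of the iterates comes from another second-order argument, this time about function values. In \cite{HMS,HS,WD} it is the quadratic growth of \eqref{aL}, obtained through second subderivatives of Moreau envelopes. In \cite{BKS,DM} it is the strict local minimality of the solution, followed by a penalty argument.

Our goal is to prove \cite[Theorem~5.3]{HMS}, under the same assumptions, without the second part. Let $(\ox,\olm)$ be the reference KKT pair. Any minimizer $x$ of $\L(\cdot,\lm,\rho)$ over a ball centered at $\ox$ satisfies
\begin{equation}\label{radial}
\nabla_x\L(x,\lm,\rho)+t(x-\ox)=0\quad\mbox{for some }\;t\ge0.
\end{equation}
Error bounds under the SOSC are proved by multiplying the stationarity equation by $x-\ox$. The last term in \eqref{radial} then becomes $t\|x-\ox\|^2$, which has the favorable sign, so the error bound can be proved for all $t\ge0$ at once. It then forces the minimizer into the interior of the ball. We also prove the bound directly for one ALM step instead of for the KKT residual, so that its case $t=0$ is already the contraction inequality.

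Section~\ref{s2} states the two assumptions and draws one elementary consequence from each. Section~\ref{s3} proves the error bound, and Section~\ref{s4} deduces solvability and convergence. Beyond calculus and compactness, the proof uses only the textbook facts on convex sets listed at the start of Section~\ref{s2}.

We write $\B_\gamma(x)$ for the closed ball of radius $\gamma$ about $x$, $A^*$ for the transpose of $A$, and $\Pi_\Omega$ and $\delta_\Omega$ for the projection onto $\Omega$ and the indicator function of $\Omega$. Norms are Euclidean, except that $\|(x,\lm)\|:=\|x\|+\|\lm\|$ for primal-dual pairs. For sequences, $O(\cdot)$ and $o(\cdot)$ refer to all sufficiently large indices.

\section{Preliminaries from Convex and Variational Analysis}\label{s2}

Let $T_\Q(y)$ and $N_\Q(y)$ be the tangent and normal cones to $\Q$ at $y$. As for every closed convex set, the mapping $N_\Q$ is monotone, its graph is closed, and its values are convex cones. The projection $\Pi_\Q$ is nonexpansive, and
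\begin{equation}\label{proj}
y=\Pi_\Q(z)\iff z-y\in N_\Q(y),\qquad\nabla\big(\tfrac12\dist^2(\cdot\,;\Q)\big)(z)=z-\Pi_\Q(z);
\end{equation}
see \cite{RW}. The polar cone of $\Q$ is $-\Q$, and so $z-\Pi_\Q(z)=\Pi_{-\Q}(z)$. Finally, with the symmetric orthogonal matrix $J$ given by $J(y_0,y_r):=(-y_0,y_r)$, we have
\begin{equation}\label{ncone}
\mu\in N_\Q(y),\;\;\mu\ne0,\;\;y\ne0\quad\Longrightarrow\quad\mu=\frac{\|\mu\|}{\|y\|}\,Jy\;\mbox{ and }\;\la\mu,y\ra=0.
\end{equation}

Put $L(x,\lm):=f(x)+\la\lm,\Phi(x)\ra$. From now on $(\ox,\olm)$ is a fixed solution to the {\em KKT system}
\begin{equation}\label{KKT}
\nabla_xL(x,\lm)=0,\qquad\lm\in N_\Q\big(\Phi(x)\big),
\end{equation}
$U$ is an open neighborhood of $\ox$ on which $f$ and $\Phi$ are $\mathcal C^2$, and
\[
\oy:=\Phi(\ox),\qquad A:=\nabla\Phi(\ox),\qquad H:=\nabla^2_{xx}L(\ox,\olm),\qquad K:=T_\Q(\oy)\cap\{\olm\}^\perp.
\]
The {\em second subderivative} of $\delta_\Q$ at $\oy$ for $\olm$ is
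\begin{equation}\label{ssd}
\d^2\delta_\Q(\oy,\olm)(h):=\liminf_{s\downarrow0,\;h'\to h}\frac{\delta_\Q(\oy+sh')-s\la\olm,h'\ra}{\frac12s^2},
\end{equation}
and the {\em multiplier mapping} is
\[
M_{\ox}(v,u):=\big\{\mu\in\R^{m+1}\;\big|\;\nabla_xL(\ox,\mu)=v,\;\mu\in N_\Q(\oy+u)\big\}.
\]
Thus $\Lambda(\ox):=M_{\ox}(0,0)$ is the set of Lagrange multipliers. Our assumptions are those of \cite[Theorem~5.3]{HMS}:
\begin{itemize}
\item[{\bf(A1)}] The SOSC holds: $\la Hw,w\ra+\d^2\delta_\Q(\oy,\olm)(Aw)>0$ for all $w\ne0$ with $Aw\in K$.
\item[{\bf(A2)}] $\Lambda(\ox)=\{\olm\}$, and $M_{\ox}$ is {\em calm} at $((0,0),\olm)$: there is $\tau>0$ such that $\dist(\mu;\Lambda(\ox))\le\tau(\|v\|+\|u\|)$ whenever $\mu\in M_{\ox}(v,u)$ and $(v,u,\mu)$ is near $(0,0,\olm)$.
\end{itemize}

The first lemma bounds the curvature term in (A1). It uses only the definition \eqref{ssd} and the symmetry of $J$.

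\begin{lemma}[\bf curvature estimate]\label{curv}
Let $\mu^j\in N_\Q(y^j)$, $\mu^j\to\olm$, and $(y^j-\oy)/s_j\to h$ for some positive numbers $s_j\to0$. Then $h\in K$ and
\begin{equation}\label{curv1}
\d^2\delta_\Q(\oy,\olm)(h)\le\liminf_{j\to\infty}\frac{\la\mu^j-\olm,y^j-\oy\ra}{s_j^2}.
\end{equation}
\end{lemma}
\begin{proof}
The numerator in \eqref{curv1} is $a_j+b_j$, where
\[
a_j:=\la\olm,\oy-y^j\ra\ge0\quad\mbox{and}\quad b_j:=\la\mu^j,y^j-\oy\ra\ge0.
\]
Dividing these inequalities by $s_j$ and passing to the limit gives $\la\olm,h\ra=0$. Since $h\in T_\Q(\oy)$, we have $h\in K$. Moreover, \eqref{ssd} yields
\begin{equation}\label{curv2}
\d^2\delta_\Q(\oy,\olm)(h)\le\liminf_{j\to\infty}2a_j/s_j^2.
\end{equation}
If $\olm=0$, then $a_j=0$ and \eqref{curv1} follows. If $\oy=0$, then $h\in\Q$, and the choice $h'=h$ in \eqref{ssd} shows that the left-hand side of \eqref{curv1} is at most $0$, which again suffices. Otherwise \eqref{ncone} applies to $(\oy,\olm)$ and, for large $j$, to $(y^j,\mu^j)$. It gives
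\[
a_j=-\theta\la J\oy,y^j\ra,\qquad b_j=-\theta_j\la Jy^j,\oy\ra,\qquad\theta_j:=\frac{\|\mu^j\|}{\|y^j\|}\to\theta:=\frac{\|\olm\|}{\|\oy\|}>0.
\]
As $J$ is symmetric, $a_j+b_j=(1+\theta_j/\theta)a_j$, and \eqref{curv1} follows from \eqref{curv2}.
\end{proof}

The second lemma shows that the estimate in (A2) does not require $\mu$ to be near $\olm$.

\begin{lemma}[\bf multiplier estimate]\label{mult}
Assume {\rm(A2)}. If $y^j\to\oy$ and $\olm+\eta^j\in N_\Q(y^j)$, then
\[
\|\eta^j\|=O\big(\|A^*\eta^j\|+\|y^j-\oy\|\big).
\]
\end{lemma}
\begin{proof}
Otherwise, along a subsequence, $\eta^j\ne0$ and $\|A^*\eta^j\|+\|y^j-\oy\|=o(\|\eta^j\|)$. Since $\olm+\eta^j\in M_{\ox}(A^*\eta^j,y^j-\oy)$, calmness prevents any further subsequence of $\eta^j$ from tending to $0$. Hence $\|\eta^j\|\ge\beta$ for some $\beta>0$. Put $\alpha_j:=\beta/\|\eta^j\|$, and pass to a subsequence with $\alpha_j\to\alpha\in[0,1]$ and $\alpha_j\eta^j\to\zeta$. Then $\zeta\ne0$ and $A^*\zeta=0$. From $\alpha_j(\olm+\eta^j)\in N_\Q(y^j)$ we get $\alpha\olm+\zeta\in N_\Q(\oy)$, and adding $(1-\alpha)\olm$ gives $\olm+\zeta\in N_\Q(\oy)$. Thus $\olm+\zeta\in\Lambda(\ox)$, contrary to uniqueness.
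\end{proof}

Both statements have counterparts in \cite{HMS}. An inequality like \eqref{curv1} is derived in the proof of \cite[Theorem~3.1]{HMS} from an explicit formula for \eqref{ssd}. Lemma~\ref{mult} is a sequential version of one implication in \cite[Proposition~3.3]{HMS}, which is proved there through the graphical derivative of $N_\Q$; compare also the semi-local error bound of \cite{KS19}.

\section{An Error Bound for One Step of the ALM}\label{s3}

With a triple $(x,\lm,\rho)$, where $x\in U$ and $\rho>0$, we associate the vectors
\begin{equation}\label{ymu}
y:=\Pi_\Q\big(\Phi(x)+\rho^{-1}\lm\big),\qquad\mu:=\lm+\rho\big(\Phi(x)-y\big)=\Pi_{-\Q}\big(\rho\Phi(x)+\lm\big).
\end{equation}
The vector $\mu$ is the updated multiplier of the ALM. By \eqref{proj},
\begin{equation}\label{step}
\mu\in N_\Q(y),\qquad\nabla_x\L(x,\lm,\rho)=\nabla_xL(x,\mu),\qquad\|y-\oy\|\le\|\Phi(x)-\oy\|+\frac{\|\lm-\olm\|}{\rho},
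\end{equation}
where the inequality holds because $\oy=\Pi_\Q(\oy+\rho^{-1}\olm)$ and $\Pi_\Q$ is nonexpansive. We can now prove the estimate on which the whole analysis rests.

\begin{theorem}[\bf one-step error bound with a radial term]\label{key}
Assume {\rm(A1)} and {\rm(A2)}. Then there is $\kappa\ge1$ such that $\B_{1/\kappa}(\ox)\subset U$ and
\begin{equation}\label{eb}
\|x-\ox\|+\frac{\|\mu-\olm\|}{1+t}\le\kappa\Big(\big\|\nabla_x\L(x,\lm,\rho)+t(x-\ox)\big\|+\frac{\|\lm-\olm\|}{\rho}\Big)
\end{equation}
whenever $t\ge0$, $\rho\ge\kappa$, $\|x-\ox\|\le1/\kappa$, $\|\lm-\olm\|\le\rho/\kappa$, and $\mu$ is given by \eqref{ymu}.
\end{theorem}
\begin{proof}
Suppose not. Then for each large integer $j$ there is a quadruple $(x,\lm,\rho,t)$ that is admissible for $\kappa=j$ and violates \eqref{eb}. We suppress the index $j$; all limits are taken as $j\to\infty$. Take $y$ and $\mu$ from \eqref{ymu}, and put
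\[
\xi:=x-\ox,\qquad s:=\|\xi\|,\qquad\eta:=\mu-\olm,\qquad p:=\rho^{-1}(\lm-\olm).
\]
Then $s\to0$, $p\to0$, and $\rho\to\infty$. By \eqref{step} we also have $y\to\oy$ and
\begin{equation}\label{neg}
\|\nabla_xL(x,\mu)+t\xi\|+\|p\|<\frac1j\Big(s+\frac{\|\eta\|}{1+t}\Big).
\end{equation}
Since $\nabla_xL(x,\mu)=\nabla_xL(x,\olm)+\nabla\Phi(x)^*\eta$, $\nabla_xL(x,\olm)=H\xi+o(s)$, and $\nabla\Phi(x)\to A$, it follows that
\begin{equation}\label{lin1}
H\xi+t\xi+A^*\eta=o(s+\|\eta\|).
\end{equation}

We first bound $\eta$. By \eqref{lin1}, \eqref{step}, and \eqref{neg}, both $A^*\eta$ and $y-\oy$ are $O((1+t)s)+o(\|\eta\|)$. Applying Lemma~\ref{mult} and absorbing the term $o(\|\eta\|)$, we obtain
\begin{equation}\label{eta}
\|\eta\|=O\big((1+t)s\big).
\end{equation}
Now \eqref{neg} shows that $s>0$ for large $j$ and that $p=o(s)$. By \eqref{ymu} we have $\Phi(x)-y=\rho^{-1}\eta-p$, and therefore
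\begin{equation}\label{lin2}
A\xi=y-\oy+\rho^{-1}\eta+o(s).
\end{equation}

Next we bound $t$. Take the inner product of \eqref{lin1} with $\xi/s^2$, substitute \eqref{lin2}, and estimate the error terms by \eqref{eta}. The result is
\begin{equation}\label{test}
\frac{\la H\xi,\xi\ra}{s^2}+t+\frac{\la\eta,y-\oy\ra}{s^2}+\frac{\|\eta\|^2}{\rho s^2}=o(1+t).
\end{equation}
The third term is nonnegative by the monotonicity of $N_\Q$. Hence $t\le\|H\|+o(1+t)$, and so $t$ is bounded.

Consequently $\eta=O(s)$ by \eqref{eta}, which gives $\mu\to\olm$ and $\rho^{-1}\eta=o(s)$. Pass to a subsequence with $\xi/s\to w$, where $\|w\|=1$. Then $(y-\oy)/s\to Aw$ by \eqref{lin2}. Lemma~\ref{curv} and \eqref{test} now yield
\[
Aw\in K\quad\mbox{and}\quad\la Hw,w\ra+\d^2\delta_\Q(\oy,\olm)(Aw)\le0,
\]
which contradicts (A1).
\end{proof}

Normalizing a sequence of counterexamples to contradict the SOSC is the usual way to prove KKT error bounds, and we follow \cite[Theorem~3.1]{HMS} in this respect. For $t=0$, the form of \eqref{eb} and the region $\|\lm-\olm\|\le\rho/\kappa$ go back to \cite[Proposition~2.4]{Ber}, which concerns regular equality constraints. Obtaining existence from an a priori bound on the solutions to \eqref{radial} is the idea of the Leray--Schauder boundary condition; see \cite[Section~6.3]{OR}. What we add is the observation that the error bound argument supplies this a priori bound as well.

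\section{Well-Posedness and Linear Convergence of the ALM}\label{s4}

We turn to the method studied in \cite[Algorithm~5.1]{HMS}. The termination test is omitted, since it can only truncate the sequence.

\begin{algorithm}[\bf exact and inexact ALM]\label{alg}
Start from $(x^0,\lm^0)\in\R^n\times\R^{m+1}$. For $k=0,1,\ldots$, select a penalty parameter $\rho_k>0$ and a tolerance $\ve_k\ge0$, and compute $(x^{k+1},\lm^{k+1})$ such that
\begin{equation}\label{iter}
\|\nabla_x\L(x^{k+1},\lm^k,\rho_k)\|\le\ve_k,\qquad\lm^{k+1}=\Pi_{-\Q}\big(\rho_k\Phi(x^{k+1})+\lm^k\big).
\end{equation}
\end{algorithm}

The exact method corresponds to $\ve_k=0$. With $\kappa$ from Theorem~\ref{key}, we fix the constants
\begin{equation}\label{const}
\gamma:=1/\kappa\quad\mbox{and}\quad\bar\rho:=4\kappa.
\end{equation}
Then \eqref{eb} holds for all $x\in\B_\gamma(\ox)$, $\lm\in\B_\gamma(\olm)$, $\rho\ge\bar\rho$, and $t\ge0$. Its first consequence is that the subproblems have solutions.

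\begin{proposition}[\bf solvability of subproblems]\label{solv}
Assume {\rm(A1)} and {\rm(A2)}, and let $\lm\in\B_\gamma(\olm)$ and $\rho\ge\bar\rho$. Then $\L(\cdot,\lm,\rho)$ attains its minimum over $\B_\gamma(\ox)$, and every minimizer $x$ lies in the interior of this ball. In particular, $x$ is an unconstrained local minimizer and $\nabla_x\L(x,\lm,\rho)=0$.
\end{proposition}
\begin{proof}
A minimizer exists by compactness. Every minimizer $x$ satisfies the first-order condition \eqref{radial}, so \eqref{eb} gives $\|x-\ox\|\le\kappa\|\lm-\olm\|/\rho\le\gamma/4$.
\end{proof}

Tolerances are measured against the {\em KKT residual}
\[
\sigma(x,\lm):=\|\nabla_xL(x,\lm)\|+\big\|\Phi(x)-\Pi_\Q\big(\Phi(x)+\lm\big)\big\|.
\]
As in the proof of \cite[Theorem~5.3]{HMS}, the notation $\ve_k=o(\sigma(x^k,\lm^k))$ means that $\ve_k\le\varphi(x^k,\lm^k)$ for a given function $\varphi\ge0$ with $\varphi(x,\lm)=o(\sigma(x,\lm))$ as $(x,\lm)\to(\ox,\olm)$. Remark~\ref{tol} covers the other reading, as $k\to\infty$. The following result contains \cite[Theorem~5.3]{HMS}.

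\begin{theorem}[\bf linear primal-dual convergence]\label{main}
Let $(\ox,\olm)$ solve \eqref{KKT} and satisfy {\rm(A1)} and {\rm(A2)}, let $\kappa,\gamma,\bar\rho$ be as in \eqref{const}, and let $\ve_k=o(\sigma(x^k,\lm^k))$. Then there is $\bar\gamma>0$ such that the following hold for every $(x^0,\lm^0)\in\B_{\bar\gamma}(\ox,\olm)$ and all $\rho_k\ge\bar\rho$:\\[1ex]
{\bf(i)} Each iteration of Algorithm~{\rm\ref{alg}} can be carried out with $x^{k+1}\in\B_\gamma(\ox)$. One may take for $x^{k+1}$ a local minimizer of $\L(\cdot,\lm^k,\rho_k)$.\\[1ex]
{\bf(ii)} However the points $x^{k+1}\in\B_\gamma(\ox)$ in \eqref{iter} are chosen, the errors $e_k:=\|x^k-\ox\|+\|\lm^k-\olm\|$ satisfy
\begin{equation}\label{rate}
e_{k+1}\le\kappa\Big(\ve_k+\frac{\|\lm^k-\olm\|}{\rho_k}\Big)\le\frac12e_k\quad\mbox{for all }\;k\ge0.
\end{equation}
Thus $(x^k,\lm^k)\to(\ox,\olm)$ Q-linearly, and Q-superlinearly if $\rho_k\to\infty$.
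\end{theorem}
\begin{proof}
The function $\sigma$ vanishes at $(\ox,\olm)$ and is Lipschitz continuous near this point. Hence $\varphi(x,\lm)=o(\|x-\ox\|+\|\lm-\olm\|)$, and we can choose $\bar\gamma\in(0,\gamma]$ so that $e_k\le\bar\gamma$ implies $\kappa\ve_k\le e_k/4$.

Suppose that $e_k\le\bar\gamma$, as is the case for $k=0$. Proposition~\ref{solv} provides a point $x^{k+1}$ as in (i). For any $x^{k+1}\in\B_\gamma(\ox)$ satisfying \eqref{iter}, estimate \eqref{eb} with $t=0$ gives the first inequality in \eqref{rate}. The second follows from $\kappa\ve_k\le e_k/4$ and $\kappa/\rho_k\le1/4$. In particular $e_{k+1}\le\bar\gamma$, and induction proves (i) and \eqref{rate}. Finally, $e_k\to0$ implies $\ve_k=o(e_k)$, so \eqref{rate} gives $e_{k+1}=o(e_k)$ when $\rho_k\to\infty$.
\end{proof}

\begin{remark}[\bf localization and tolerances]\label{tol}
Some restriction on $x^{k+1}$ is needed, because \eqref{aL} may have stationary points far from $\ox$. The iterates constructed in \cite{HMS} satisfy $\|x^{k+1}-\ox\|\le\ell\|\lm^k-\olm\|$ for a constant $\ell$, so they are covered by (ii) once $\ell\bar\gamma\le\gamma$.

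The local minimizers in (i) meet every tolerance, so a linearly convergent sequence of iterates exists for any choice of $\ve_k\ge0$. Suppose further that $e_0\le\gamma$, that $\ve_k\le\gamma/(2\kappa)$ for all $k$, and that $\ve_k=o(\sigma(x^k,\lm^k))$ only as $k\to\infty$. Then the first inequality in \eqref{rate} keeps $e_k\le\gamma$ for every choice of $x^{k+1}\in\B_\gamma(\ox)$ in \eqref{iter}. Hence $\sigma(x^k,\lm^k)=O(e_k)$, and the second inequality in \eqref{rate} holds for all large $k$.
\end{remark}

We end by comparing this proof with the earlier ones. The shortest previous route known to us is that of Kanzow and Steck \cite{KS18,KS19}, completed by an existence argument as in \cite{BKS,DM}. Starting from the assumptions, it requires a KKT error bound, the strict local minimality of $\ox$, a penalty argument for the subproblems, and a recursion for the residuals. Here Theorem~\ref{key} takes the place of the first of these steps, and the other three are not needed. Compared with \cite{HMS}, we also avoid the second subderivatives of Moreau envelopes and of \eqref{aL}, the quadratic growth of \eqref{aL}, and the dual qualification condition. Several intermediate results of \cite{HMS} hold under weaker hypotheses than its convergence theorem, among them the error bound for nonunique multipliers and the solvability of subproblems under the SOSC alone. We neither use nor reprove them, and our argument does not address the nonunique multipliers treated in \cite{HS,WD}.

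\end{document}
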